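# A sharp smoothness threshold for semi-parametric adjustment with a fixed Gaussian or Gevrey kernel

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The semi-parametric adjustment of Wang and Tuo projects a kernel ridge estimate of the true process onto the span of a computer model and some basis functions. Their theory places these regressors in the reproducing kernel Hilbert space, and they ask whether this can be relaxed for the Gaussian kernel. We determine how far it can be relaxed under uniform random design and normal errors. Let the true process and the bounded regressors have Sobolev smoothness $s>0$ and $t\ge0$ on a $d$-dimensional convex polytope. For a fixed Gaussian kernel, some choice of the smoothing parameter from the physical data is efficient for all such functions if and only if $s+t\ge d$. Below this threshold the best guaranteed rate is $n^{-(s+t)/(2d)}$, up to logarithmic factors. For kernels with spectral decay $\exp(-|\omega|^\alpha)$, $0<\alpha<1$, the threshold is $(1+\alpha)d/2$, provided that $s>(1-\alpha)d/2$. We also treat smooth convex domains.

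**KEYWORDS** Computer experiments; Gaussian kernel; kernel ridge regression; lower bounds; semi-parametric efficiency

## 1. Introduction

A computer model seldom reproduces the physical system that it describes, so it is commonly corrected with physical observations, as in Kennedy and O'Hagan [1]. Building on the $L_2$ calibration of Tuo and Wu [2], Wang and Tuo [3] make this correction in two steps. They estimate the true process by kernel ridge regression, and then project the estimate onto the span of the computer model and a few basis functions. They show that the resulting coefficients are asymptotically normal at the rate $n^{-1/2}$.

Their Condition (C1) requires each regressor to lie in the reproducing kernel Hilbert space (RKHS). For the Gaussian kernel this excludes even an intercept [4]. In their concluding remarks, Wang and Tuo report that the Gaussian kernel nevertheless performs well, and they leave the relaxation of (C1) as an open problem.

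Two lines of work bear on this problem. The first concerns linear functionals of kernel ridge estimators. Hirshberg et al. [5] obtain efficiency with little or no smoothness of the weight function, but they keep the regression function in the RKHS. Tuo and Zou [6] give upper bounds, lower bounds and limit theorems when the RKHS is a Sobolev space.

The second line concerns very smooth kernels. Lin and Reimherr [7] obtain $L_2$ rates for Sobolev regression functions with a fixed Gaussian kernel and an exponentially small smoothing parameter. Karvonen and Oates [8] show that analytic kernels cause overconfidence and ill-conditioning, and they discuss Gevrey kernels as an alternative. To our knowledge, neither line gives a necessary and sufficient condition for root-$n$ estimation with an infinitely smooth kernel when both the true process and the regressors lie outside its RKHS.

In this article we find such a condition. Let the spectral density of a fixed kernel decay like $\exp(-|\omega|^\alpha)$, let the design be uniform, and put
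$$
\beta=\min(\alpha,1),\qquad
\gamma=\begin{cases}d+d\beta&\text{on a convex polytope},\\ d+\beta&\text{on a smooth convex domain}.\end{cases}\tag{1}
$$
Let $s$ and $t$ be the Sobolev orders of the true process and of the bounded regressors.

- If $s+t<\gamma/2$, no choice of the smoothing parameter from the physical data guarantees root-$n$ consistency. This covers cross validation and maximum likelihood.
- If $s+t>\gamma/2$ and $s>d-\gamma/2$, an explicit choice is efficient. On polytopes this includes the case $s+t=\gamma/2$.

For the Gaussian kernel on a cube, the side condition is only $s>0$, and the threshold is $s+t=d$.

Section 2 reviews the estimator and the techniques that we borrow. Section 3 describes the kernels, domains and tuning rules. Section 4 states the results, Section 5 illustrates them, and Section 6 discusses their limits. The proofs are in the appendices.

## 2. Backgrounds

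### 2.1. Review of the semi-parametric adjustment

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $P$ be the uniform distribution on $\Omega$. The physical data are
$$Y_i=\zeta(x_i)+e_i,\qquad i=1,\dots,n,$$
where $\zeta$ is the true process. We write $P_n$ for the empirical distribution, and $\|\cdot\|$ and $\|\cdot\|_n$ for the norms of $L_2(P)$ and $L_2(P_n)$. The space $H^s$ consists of the restrictions to $\Omega$ of functions in the Sobolev space $H^s(\mathbb R^d)$.

Let $y$ be the computer model, let $F=(y,f_1,\dots,f_m)^T$ be the vector of regressors, and put $V=P(FF^T)$. The target is $\theta^*=V^{-1}P(F\zeta)$. Given a kernel $\Phi$ with RKHS $\mathcal N=\mathcal N_\Phi(\Omega)$, the estimator of [3] is
$$
\hat\zeta=\operatorname*{argmin}_{g\in\mathcal N}\ \frac1n\sum_{i=1}^n(Y_i-g(x_i))^2+\lambda\|g\|_{\mathcal N}^2,
\qquad \hat\theta=\hat\theta(\lambda)=V^{-1}P(F\hat\zeta).\tag{2}
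$$
For $\lambda=0$, $\hat\zeta$ is the interpolant of minimum norm. The code is *cheap* if $y$ is known. Otherwise a surrogate $\hat y$ replaces $y$ in both $F$ and $V$ when $\hat\theta$ is computed.

We call $\hat\theta$ *efficient* if
$$
R_n:=\hat\theta-\theta^*-V^{-1}\frac1n\sum_{i=1}^ne_iF(x_i)=o_p(n^{-1/2}).\tag{3}
$$
Then $\sqrt n(\hat\theta-\theta^*)$ converges in distribution to $N(0,\sigma^2V^{-1})$, where $\sigma^2$ is the error variance. This is the semi-parametric bound for normal errors [2]. Formula (21) of [3] contains an extra factor $-2$. With $V=P(FF^T)$, the correct normalization is (3).

### 2.2. Review of related techniques

For series estimators, the bias of a linear functional is bounded by a product of two approximation errors, and polynomial series require a restriction on the degree; see Newey [9], Belloni et al. [10] and Newey and Robins [11]. The instability of polynomial fitting near a boundary is studied by Platte et al. [12] and Cohen et al. [13]. Platte and Driscoll [14] study it for Gaussian interpolation. Our threshold comes from balancing these two effects.

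Polynomial approximation is used in [7] to bound the approximation error and the maximal leverage of the Gaussian kernel, the latter with exponent $2d$. Janz et al. [15] bound the effective dimension of Gevrey kernels through the growth of their derivatives. Appendix 1 follows these ideas, but it also tracks the distance to the boundary. Our leave-one-out argument is in the tradition of algorithmic stability [16,17], and the Chebyshev peak polynomials in the lower bound are classical.

## 3. Kernels, domains and tuning rules

We use the following conditions.

**(A1)** The $x_i$ are independent with distribution $P$. The $e_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the design.

**(A2)** $\Phi(x,x')=\int e^{i\omega^T(x-x')}\rho(\omega)\,d\omega$, where $\rho$ is a fixed even probability density and, for some $\alpha,a,b,c>0$,
$$\rho(\omega)\ge ce^{-a|\omega|^\alpha},\qquad\int e^{b|\omega|^\alpha}\rho(\omega)\,d\omega<\infty .$$

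**(A3)** The convex set $\Omega$ is either a polytope or *smooth*, meaning that it is a union of closed balls with a common positive radius.

Gaussian kernels satisfy (A2) with $\alpha=2$, and inverse multiquadrics satisfy it with $\alpha=1$. The Gevrey kernels of [8] correspond to $\alpha<1$.

For $K\ge2$ define
$$L(K)=K^\alpha\quad(\alpha\le1),\qquad L(K)=K\log K\quad(\alpha>1).$$
Informally, the choice $\lambda=e^{-L(K)}$ resolves frequencies up to order $K$ in the interior of $\Omega$, which leaves a bias of order $K^{-s-t}$. Normal to the boundary it resolves the finer scale $K^{-1-\beta}$. The fit therefore needs data in boundary cells of volume $K^{-\gamma}$, and this limits $K$ to about $n^{1/\gamma}$.

A *tuning rule* is a sequence of measurable functions $\lambda_n\ge0$ of the physical data. As in [3], it does not use the computer model. It may depend on $\Phi$, $\Omega$, $\sigma$, $s$ and $t$.

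On a polytope we use the following *stability rule*. It depends on the data only through the design, and it does not involve $s$ or $t$.

*Step 1.* Form the candidates $K^{(j)}=c_0\,2^{-j}n^{1/\gamma}$, $j=0,1,\dots$, that are at least $2$. Here $c_0>0$ is a sufficiently small constant depending only on $\Phi$ and $\Omega$.

*Step 2.* Take $\lambda_n=\exp\{-L(K^{(j)})\}$ for the first $j$ such that this value of $\lambda$ satisfies
$$\|f\|^2\le2\|f\|_n^2+\lambda\|f\|_{\mathcal N}^2\qquad\text{for all }f\in\mathcal N.\tag{4}$$
If there is no such $j$, take $\lambda_n=1$.

## 4. Asymptotic results

For the upper bound we replace Conditions (C1)–(C5) of [3] by (A4) and an explicit choice of $\lambda_n$. Condition (A5) is their (C6).

**(A4)** $\zeta\in H^s$, the entries of $F$ are bounded and lie in $H^t$, and $V$ is invertible.

**(A5)** The code is cheap, or $\|\hat y-y\|_\infty=o_p(n^{-1/2})$.

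**Theorem 4.1.** *Assume (A1)–(A5) with $s>d-\gamma/2$ and $t\ge0$.*

*(i) Let $\lambda_n=e^{-L(K_n)}$ for a deterministic sequence $K_n\to\infty$. Suppose that $K_n^\gamma=o(n)$ if $\Omega$ is a polytope, and that $K_n^\gamma\le n^{1-\eta}$ for some $\eta>0$ if $\Omega$ is smooth. Then*
$$R_n=o_p(n^{-1/2}+K_n^{-s-t}).$$

*(ii) If $\Omega$ is a polytope and $\lambda_n$ follows the stability rule, then*
$$R_n=o_p(n^{-1/2}+n^{-(s+t)/\gamma}).$$

The next theorem shows that the restriction on $K_n$ cannot be relaxed by more than a logarithmic factor. Beyond that point, all values of $\lambda$ fail simultaneously. Put
$$K_n^*=\{n(\log n)^{3d}\}^{1/\gamma}.$$

**Theorem 4.2.** *Assume (A1)–(A3). Let $\zeta\in L_2(P)$, let the code be cheap, and let $F$ be continuous with $V$ invertible. Suppose that $F(z_1)$ and $F(z_2)$ are linearly independent at two boundary points, which must be vertices if $\Omega$ is a polytope. There is a constant $B=B(\Phi,\Omega,z_1,z_2)\ge1$ such that, with $\lambda_n^*=e^{-BL(K_n^*)}$,*
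$$\Pr\Big\{\inf_{0\le\lambda\le\lambda_n^*}|\hat\theta(\lambda)|\ge n^A\Big\}\to1\qquad\text{for every }A>0.$$

Larger values of $\lambda$ leave a bias, and this gives the main lower bound.

**Theorem 4.3.** *Assume (A1)–(A3), and let $s,t\ge0$. There are a continuous function $\zeta\in H^s$, a constant $C$, and a random continuous function $y$ with the following properties. The function $y$ is independent of the physical data and lies in a fixed ball of $H^t$. With a cheap code and $F=(y,1)^T$, the matrix $V$ is invertible, and every tuning rule satisfies*
$$\Pr\big\{|\hat\theta-\theta^*|\ge n^{-(s+t)/\gamma}(\log n)^{-C}\big\}\to1.\tag{5}$$
*If $\lambda_n\ge n^{-A}$ for some $A$, then (5) holds with the larger bound $(\log n)^{-C}$. In either case, for each rule and almost every fixed realization of $y$, the probability tends to one along a subsequence.*

The logarithmic bound is a counterpart, for the adjustment coefficients, of the slow approximation rates of Smale and Zhou [18]. Theorems 4.1 and 4.3 together give the threshold.

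**Corollary 4.4.** *Assume (A1)–(A3), $s>d-\gamma/2$ and $t\ge0$.*

*(i) On a polytope, there is a tuning rule that is efficient for every problem satisfying (A4) and (A5) if and only if $s+t\ge(1+\beta)d/2$.*

*(ii) On a smooth domain, such a rule exists if $s+t>(d+\beta)/2$, and none exists if $s+t<(d+\beta)/2$.*

*Below either threshold, no rule is even root-$n$ consistent for all these problems.*

For the positive part of (ii), take $K_n=n^{(1-\eta)/\gamma}$ with $\eta$ small. The three theorems are proved in Appendix 2.

## 5. Examples

### 5.1. Example 1: the question of Wang and Tuo

Take a Gaussian kernel on a cube. By Theorem 4.1(ii), Condition (C1) can be replaced by the requirement that $\zeta$ and the bounded regressors lie in $H^{d/2}$. Every Matérn RKHS consists of bounded functions in $H^{d/2}$. Hence the Gaussian kernel with the stability rule is efficient on all problems covered by the Matérn theory of [3].

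By Theorem 4.3, the common order $d/2$ cannot be lowered. The same theorem shows that, however large $s$ and $t$ are, the guarantee is lost if $\lambda_n$ is bounded below by a power of $n$.

### 5.2. Example 2: the kernel and the shape of the domain

Let $d=4$, as in the machining example of [3], and let $s=2$ and $t=1$. Table 1 gives the best performance that a tuning rule can guarantee. The side condition $s>d-\gamma/2$ holds in every row.

**Table 1.** Best guaranteed performance. Rates slower than $n^{-1/2}$ are given up to logarithmic factors.

| Domain | Kernel | $\gamma$ | Performance |
|---|---|---|---|
| Cube | Gaussian or inverse multiquadric | $8$ | $n^{-3/8}$ |
| Cube | Gevrey, $1/2<\alpha<1$ | $4+4\alpha$ | $n^{-3/(4+4\alpha)}$ |
| Cube | Gevrey, $\alpha\le1/2$ | $4+4\alpha$ | efficient |
| Ball | Gaussian or inverse multiquadric | $5$ | efficient |

## 6. Concluding remarks

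The lower bounds concern the estimator (2), and not the information in the data. Ordinary least squares is root-$n$ consistent whenever $\zeta\in L_2$, $F$ is bounded and $V$ is invertible. Below the threshold, the semi-parametric adjustment can therefore be worse than least squares by a power of $n$.

We keep the kernel fixed, so the results do not cover a correlation parameter that varies with $n$. The smoothing parameters that reach the threshold are also extremely small, and Theorem 4.1 is a statement about exact arithmetic.

Two cases remain open. One is equality in the threshold on smooth domains with $d\ge2$. The other is the upper bound when $s\le d-\gamma/2$, where Theorem 4.3 still applies.

## Appendices

Conditions (A1)–(A3) are in force. Constants $c,C>0$ may change from line to line and do not depend on $n$ or $K$. Both $n$ and $K$ are taken sufficiently large, and $L=L(K)$. The coordinates of $x$ are denoted by $x^{(i)}$.

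## Appendix 1. The reproducing kernel Hilbert space

The space $\mathcal N$ consists of the restrictions to $\Omega$ of the functions $f(x)=\int\tilde f(\omega)e^{i\omega^Tx}\rho(\omega)\,d\omega$. The squared norm of $f$ is the least value of $\int|\tilde f|^2\rho$ over such representations [19, Chapter 10]. By (A2) and the Cauchy–Schwarz inequality, the derivatives in any unit direction satisfy
$$\|\partial^lf\|_\infty\le(C_0l^{1/\alpha})^l\|f\|_{\mathcal N},\qquad l\ge1.\tag{6}$$
If $f\in L_2(\mathbb R^d)$ has its spectrum in the ball of radius $R$, then
$$\|f\|_{\mathcal N}\le Ce^{aR^\alpha/2}\|f\|_{L_2(\mathbb R^d)}.\tag{7}$$

Write $\operatorname{sinc}u=(\sin u)/u$ and
$$w_p(x)=\prod_{i=1}^d\operatorname{sinc}^{p+1}\!\Big(\frac{x^{(i)}}{p+1}\Big).$$
This function has its spectrum in $[-1,1]^d$, and $w_p\to1$ locally uniformly on $\mathbb C^d$. Let $Q$ be a polynomial of degree at most $p$, and let $|Q|_1$ be the sum of the absolute values of its coefficients. Applying (7) and $|u\operatorname{sinc}u|\le1$ to each monomial gives
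$$\|Qw_p\|_{\mathcal N}\le C(p+1)^{p+d}|Q|_1.\tag{8}$$

**Lemma 1.** *Fix $A\ge1$. There are an integer $p\asymp K^\beta$ and a number $h\asymp K^{\beta-1}$ with the following property. For every $f\in\mathcal N$ and every convex $U\subset\Omega$ of diameter at most $h$, some polynomial $Q$ of degree at most $p$ satisfies*
$$\sup_U|f-Q|\le e^{-A(L+p)}\|f\|_{\mathcal N}.$$

**Proof.** By (6), the Taylor remainder of order $p$ is at most $(eC_0hp^{1/\alpha-1})^p\|f\|_{\mathcal N}$. If $\alpha\le1$, take $p=\lceil K^\alpha\rceil\ge L$ and $h=cK^{\alpha-1}$ with $c$ small. If $\alpha>1$, take $h=1$ and $p=\lceil CK\rceil$ with $C$ large. ∎

We may always decrease $h$ by a constant factor. Note that $p/h\asymp K$.

For $\lambda=e^{-L}$ define
$$
|f|_\lambda^2=\|f\|^2+\lambda\|f\|_{\mathcal N}^2,\qquad
k(x)=\sup_{|f|_\lambda\le1}f(x)^2,\qquad
a_f^2=\inf_{g\in\mathcal N}\big\{\|f-g\|^2+\lambda\|g\|_{\mathcal N}^2\big\}.
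$$

**Lemma 2.** *We have $\|k\|_\infty\le CK^\gamma$ and $\|k\|\le CK^d(\log K)^{d/2}$. On a polytope, $Pk^{q+1}\le C_qK^{\gamma q}$ for every $q\ge\max(2,1/\beta)$.*

**Proof.** The Legendre polynomial of degree $j\ge1$ is bounded at $z\in(-1,1)$ by $\min\{1,Cj^{-1/2}(1-z^2)^{-1/4}\}$. Expanding in the tensor Legendre basis and using the Cauchy–Schwarz inequality, we obtain
$$Q(u)^2\le C\prod_{i=1}^d\frac p{\sqrt{u_i(1-u_i)}+1/p}\int_{[0,1]^d}Q^2\tag{9}$$
for $u\in[0,1]^d$ and $\deg Q\le2p$. Take $p,h$ from Lemma 1 with $A=1$, and set
$$\Lambda(\delta)=\big\{\min(\delta/h,1)^{1/2}+1/p\big\}^{-1}.$$
Then $1/2\le\Lambda\le p$, and for $q\ge2$,
$$\int_0^1\Lambda^2\le C\log K,\qquad\int_0^1\Lambda^{q+1}\le C(1+hp^{q-1}).\tag{10}$$

*Polytopes.* A polytope is a finite union of parallelepipeds contained in it. To see this, triangulate it. Each point of a simplex has a barycentric coordinate of at least $1/(d+1)$. In the other $d$ coordinates, the point lies in a grid cube of side $1/\{d(d+1)\}$ that is contained in the simplex.

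Identify one parallelepiped affinely with $[0,1]^d$. For a point $u$ in it, put $\delta_i=\min(u_i,1-u_i)$. Choose a subcube of side $h$ containing $u$, whose two faces in direction $i$ are at distance at least $\min(\delta_i,h/2)$ from $u$.

If $|f|_\lambda\le1$, then $\|f\|_{\mathcal N}\le e^{L/2}$. By Lemma 1, $f$ is within $1$ of a polynomial $Q$ on the subcube, so the mean of $Q^2$ there is at most $Ch^{-d}$. Now (9) gives
$$k\le CK^d\prod_{i=1}^d\Lambda(\delta_i).$$
The first two claims follow from $\Lambda\le p$ and (10). For the third, since $\beta q\ge1$,
$$Pk^{q+1}\le C(K^{q+1}+K^qp^q)^d\le CK^{\gamma q}.$$

*Smooth domains.* Let $\delta(x)$ be the distance from $x$ to the boundary. We claim that $k(x)\le CK^d\Lambda(\delta(x))$. If $\delta(x)\ge h$, apply the preceding argument to a cube of side $h/\sqrt d$ centred at $x$.

Otherwise put the origin at a nearest boundary point. This point lies on a ball of fixed radius $\varrho$ inside $\Omega$. A supporting hyperplane at the origin is tangent both to this ball and to the ball of radius $\delta(x)$ about $x$. We can therefore choose orthonormal coordinates $(u',u_d)$ in which $x=(0,\delta(x))$ and the first ball is $\{|u'|^2+u_d^2\le2\varrho u_d\}$.

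For small $h$, the map $(u',v)\mapsto(u',v+|u'|^2/\varrho)$ sends $[-h,h]^{d-1}\times[0,2h]$ into this ball. It preserves volume, at most doubles polynomial degrees, and has an image of diameter $O(h)$. Lemma 1 on the convex hull of the image, followed by (9), proves the claim.

Hence $\|k\|_\infty\le CK^dp\le CK^\gamma$. The bound on $\|k\|$ follows from (10), the monotonicity of $\Lambda$, and $P\{\delta(x)\le z\}\le Cz$. ∎

**Lemma 3.** *If $f\in H^s$ with $s\ge0$, then $a_f=o(K^{-s})$ as $K\to\infty$.*

**Proof.** Extend $f$ to $H^s(\mathbb R^d)$ and remove the frequencies above $R=cK$. The resulting function $f_R$ satisfies $\|f-f_R\|=o(K^{-s})$. If $\alpha\le1$ and $c$ is small, then $\lambda\|f_R\|_{\mathcal N}^2\le Ce^{-L/2}$ by (7), which suffices.

Let $\alpha>1$. Put $p=\lfloor K/4\rfloor$, and choose $D\ge1$ with $\Omega\subset[-D,D]^d$. On the polydisc of radius $2D$, the function $f_R/w_p$ is analytic and bounded by $Ce^{CR}$, with $C$ independent of $c$. Let $Q$ be its Taylor polynomial of degree $p$ at the origin. Cauchy's estimates give
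$$|Q|_1\le Ce^{CR},\qquad\sup_\Omega|f_R-Qw_p|\le Ce^{CR}p^d2^{-p}.$$
The second bound is exponentially small in $K$ when $c$ is small. By (8),
$$\lambda\|Qw_p\|_{\mathcal N}^2\le\exp\{-\tfrac12K\log K+CK\}.\qquad∎$$

**Lemma 4.** *Let $K\to\infty$ with $K^d\le n^{1-\eta}$ for some $\eta>0$. For each $A\ge1$ there is $C$ such that, with probability tending to one,*
$$\|f\|_\infty\le e^{CL}\max_i|f(x_i)|+2e^{-AL}\|f\|_{\mathcal N}\qquad\text{for all }f\in\mathcal N.$$

**Proof.** We use a result of Madych and Nelson [20, Lemma 1]; see also [19, Section 11.4]. There is an integer $c_d$ with the following property. Divide a cube into $\{c_d(p+1)\}^d$ equal subcubes, and let $X$ be a subset of the cube that meets each of them. Then every polynomial $Q$ of degree at most $p$ is bounded on the cube by $e^{2dc_d(p+1)}\sup_X|Q|$.

Take $p,h$ from Lemma 1. For $x\in\Omega$, shrink $\Omega$ towards $x$ to obtain a convex set $U\subset\Omega$ of diameter $h$. It contains $x$ and an axis-parallel cube of side $ch$, where $c$ depends only on $\Omega$. The subcubes of this cube have side of order $1/K$. A union bound over a finer grid shows that, with probability at least $1-CK^de^{-cn/K^d}$, every axis-parallel cube of this size in $\Omega$ contains a design point.

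Chebyshev's growth inequality, applied on lines through the centre of the cube, extends a polynomial bound from the cube to $U$ at the cost of a factor $C^p$. Thus
$$|Q(x)|\le e^{C'p}\max_{x_i\in U}|Q(x_i)|,$$
where $C'$ depends only on $\Omega$. We may assume that $A\ge C'$. Apply this inequality to the polynomial of Lemma 1 and use $p\le CL$. ∎

## Appendix 2. Technical proofs

### A. Proof of Theorem 4.1

Fix a deterministic $\lambda=e^{-L}$ with $\|k\|_\infty\le n/8$. Equip $\mathcal N$ with the inner product $\langle\cdot,\cdot\rangle_\lambda$ of $|\cdot|_\lambda$. Let $\psi_x$ represent evaluation at $x$, so that $|\psi_x|_\lambda^2=k(x)$, and write $\psi_i=\psi_{x_i}$. Define the positive invertible operator $G$ by
$$\langle f,Gg\rangle_\lambda=P_n(fg)+\lambda\langle f,g\rangle_{\mathcal N}.$$
Then $G=I+(P_n-P)(\psi\otimes\psi)$ and $\hat\zeta=G^{-1}n^{-1}\sum Y_i\psi_i$. Inequality (4) is the event $\mathcal E=\{G\ge I/2\}$.

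For $f\in L_2(P)$, the minimizer in the definition of $a_f$ is $f_\lambda=P(f\psi)$. It satisfies $|f_\lambda|_\lambda\le\|f\|$ and
$$\lambda\langle f_\lambda,g\rangle_{\mathcal N}=P\{(f-f_\lambda)g\},\qquad g\in\mathcal N.\tag{11}$$

Let $f$ be an entry of $F$. In Steps 1–3 we prove that
$$
1_{\mathcal E}\Big|P\{f(\hat\zeta-\zeta)\}-\frac1n\sum_ie_if(x_i)\Big|
=O_p\Big(a_fa_\zeta+\frac{a_f+a_\zeta}{\sqrt n}+\frac{\|k\|^{1/2}+\|k\|a_\zeta}n\Big).\tag{12}
$$
Let $\bar\zeta=G^{-1}P_n(\zeta\psi)$ and $\bar f=G^{-1}P_n(f\psi)$ be the noiseless fits, and put $\Delta=\bar\zeta-\zeta$. Comparing their ridge criteria with those of $\zeta_\lambda$ and $f_\lambda$ gives
$$E\|\Delta\|_n^2\le a_\zeta^2,\qquad E\|\bar f-f\|_n^2\le a_f^2.\tag{13}$$

*Step 1: the noise.* We have $P\{f(\hat\zeta-\bar\zeta)\}=n^{-1}\sum e_i(G^{-1}f_\lambda)(x_i)$. Put $Z=(P_n-P)(f\psi)$. Then $G^{-1}f_\lambda=\bar f-G^{-1}Z$ and $E|Z|_\lambda^2\le C\|k\|/n$. On $\mathcal E$,
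$$\|G^{-1}Z\|_n^2\le\langle Z,G^{-1}Z\rangle_\lambda\le2|Z|_\lambda^2.$$
Taking the variance conditionally on the design and using (13), we obtain on $\mathcal E$
$$P\{f(\hat\zeta-\bar\zeta)\}-\frac1n\sum_ie_if(x_i)=O_p\big(a_fn^{-1/2}+\|k\|^{1/2}n^{-1}\big).$$

*Step 2: the empirical process.* For $S\subset\{1,\dots,n\}$ with $|S|\le2$, define $G_S$, $\bar\zeta_S$ and $\Delta_S$ by deleting the observations in $S$ while keeping the factor $1/n$. Let $\kappa_S$ be the bottom of the spectrum of $G_S$, and put $J_S=1\{\kappa_S\ge1/8\}$. By (11),
$$G_S(\bar\zeta_S-\zeta_\lambda)=\frac1n\sum_{i\notin S}(\zeta-\zeta_\lambda)(x_i)\psi_i-P\{(\zeta-\zeta_\lambda)\psi\}.$$
The right side has variance at most $\|k\|_\infty a_\zeta^2/n$, and its mean has norm at most $2a_\zeta/n$. Therefore
$$E(J_S\|\Delta_S\|^2)\le Ca_\zeta^2.\tag{14}$$

Let $\chi$ equal $0$ below $1/4$, equal $1$ above $1/2$, and be linear in between. Put $\Gamma_S=\chi(\kappa_S)\Delta_S$, so that $\Gamma_\emptyset=\Delta$ on $\mathcal E$. For $i\in S$ and $S'=S\setminus\{i\}$,
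$$\Delta_{S'}-\Delta_S=-n^{-1}\Delta_S(x_i)G_{S'}^{-1}\psi_i,\qquad0\le\kappa_{S'}-\kappa_S\le k(x_i)/n\le1/8.$$
In particular, both $\Gamma_S$ and $\Gamma_{S'}$ vanish unless $J_S=1$. Writing
$$\Gamma_{S'}-\Gamma_S=\chi(\kappa_{S'})(\Delta_{S'}-\Delta_S)+\{\chi(\kappa_{S'})-\chi(\kappa_S)\}\Delta_S,$$
we find
$$|(\Gamma_{S'}-\Gamma_S)(x_i)|\le\frac8nJ_Sk(x_i)|\Delta_S(x_i)|,$$
$$\|\Gamma_{S'}-\Gamma_S\|\le\frac4nJ_S\big\{k(x_i)^{1/2}|\Delta_S(x_i)|+k(x_i)\|\Delta_S\|\big\}.$$
The point $x_i$ is independent of $(J_S,\Delta_S)$. With $\tau=a_\zeta(n^{-1/2}+\|k\|/n)$, inequality (14) therefore yields
$$E|(\Gamma_{S'}-\Gamma_S)(x_i)|\le C\tau,\qquad E\|\Gamma_{S'}-\Gamma_S\|^2\le C\tau^2.\tag{15}$$

Put $D_i(g)=f(x_i)g(x_i)-P(fg)$, and recall that $f$ is bounded. Then
$$(P_n-P)(f\Gamma_\emptyset)=\frac1n\sum_iD_i(\Gamma_i)+\frac1n\sum_iD_i(\Gamma_\emptyset-\Gamma_i).$$
The last average is $O_p(\tau)$ by (15). For the first, (14) gives $ED_i(\Gamma_i)^2\le Ca_\zeta^2$. For $i\ne j$,
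$$E\{D_i(\Gamma_i)D_j(\Gamma_j)\}=E\{D_i(\Gamma_i-\Gamma_{ij})D_j(\Gamma_j-\Gamma_{ij})\}\le C\tau^2.$$
The equality holds because each of the three additional products has mean zero on integrating over $x_i$ or $x_j$. The inequality uses (15) and the independence of $x_i$ from $\Gamma_i-\Gamma_{ij}$. Hence
$$1_{\mathcal E}(P_n-P)(f\Delta)=O_p(\tau).\tag{16}$$

*Step 3: the bias.* The normal equations give $P_n(\Delta f_\lambda)+\lambda\langle\bar\zeta,f_\lambda\rangle_{\mathcal N}=0$. By (11), this can be rearranged as
$$P(f\Delta)=-(P_n-P)(f\Delta)+(P_n-P)\{(f-f_\lambda)\Delta\}-P\{(f-f_\lambda)\zeta\}.$$
The first term is controlled by (16). On $\mathcal E$, the second is $O_p(a_fa_\zeta)$ by (13), (14) and the Cauchy–Schwarz inequality for $P_n$ and for $P$. For the third, (11) and the Cauchy–Schwarz inequality give
$$|P\{(f-f_\lambda)\zeta\}|=\big|P\{(f-f_\lambda)(\zeta-\zeta_\lambda)\}+\lambda\langle f_\lambda,\zeta_\lambda\rangle_{\mathcal N}\big|\le a_fa_\zeta.$$
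This proves (12).

Now let $K\to\infty$ with $K^\gamma=O(n)$. Since $\gamma>d$ and $d-s<\gamma/2$, Lemmas 2 and 3 show that the right side of (12) is $o_p(n^{-1/2}+K^{-s-t})$.

On $\mathcal E$ we also have $\|\hat\zeta\|^2\le2\langle\hat\zeta,G\hat\zeta\rangle_\lambda\le2n^{-1}\sum Y_i^2=O_p(1)$. Under (A5), the surrogate therefore changes $\hat\theta$ by $o_p(n^{-1/2})$. We conclude that
$$1_{\mathcal E}R_n=o_p(n^{-1/2}+K^{-s-t}).\tag{17}$$

*Step 4: the probability of $\mathcal E$.* We use the matrix Rosenthal inequality [21, Corollary 7.4]. For independent centred Hermitian matrices $M_i$ and an even integer $q\ge2$, it states that
$$E\operatorname{tr}\Big(\sum M_i\Big)^{2q}\le C_q\Big\{\operatorname{tr}\Big(\sum EM_i^2\Big)^q+\sum E\operatorname{tr}M_i^{2q}\Big\}.$$
The constant does not depend on the dimension. By passing to finite-dimensional compressions, we may use it for $M_i=n^{-1}\{\psi_i\otimes\psi_i-P(\psi\otimes\psi)\}$.

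Here $\sum EM_i^2\le n^{-1}T$, where $T=P(k\,\psi\otimes\psi)$. Let $g_j$ be an orthonormal eigenbasis of $T$. Since $Pg_j^2\le1$ and $\sum_jg_j^2=k$, Hölder's inequality gives
$$\operatorname{tr}T^q=\sum_j\{P(kg_j^2)\}^q\le\sum_jP(k^qg_j^2)=Pk^{q+1}.$$
Also $\sum E\operatorname{tr}M_i^{2q}\le Cn^{1-2q}Pk^{2q}\le Cn^{-q}Pk^{q+1}$. By Markov's inequality,
$$\Pr(\mathcal E^c)\le C_qn^{-q}Pk^{q+1}.$$

Take $q$ large and apply Lemma 2. On a polytope, the bound is at most $C(K^\gamma/n)^q$. On a smooth domain with $K^\gamma\le n^{1-\eta}$, it is at most $Cn^{1-\eta q}$. Together with (17), this proves (i).

For (ii), choose $c_0$ so that Lemma 2 gives $\|k\|_\infty\le n/8$ for all candidates. For fixed $J$, the probability that none of $K^{(0)},\dots,K^{(J)}$ is selected has limit superior at most $C2^{-J\gamma q}$. On the event that $K^{(j)}$ is selected, (17) applies with $K=K^{(j)}\asymp n^{1/\gamma}$. Take the union over $j\le J$, and then let $J\to\infty$. ∎

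### B. Proof of Theorem 4.2

Put $K=K_n^*$, $p=\lceil K^\beta\rceil$, $h=K^{\beta-1}$, $\ell=(\log n)^{5/4}$ and $\tau=(\ell/p)^2$. Let $r=d$ for a polytope and $r=1$ for a smooth domain, so that $\gamma=d+r\beta$.

*Step 1: a peak that the design misses.* Let $z$ be $z_1$ or $z_2$. Choose affine coordinates $u$ with origin $z$ in which
$$\Omega\subset[0,1]^r\times[-1,1]^{d-r}.$$
This is possible because every boundary point has a supporting hyperplane, and a vertex has $d$ independent ones. With $T_p$ the Chebyshev polynomial, set
$$N(u)=\left\{\frac{T_p(1+2\tau-2u)}{T_p(1+2\tau)}\right\}^2.$$
Then $N(0)=1$ and $0\le N\le1$ on $[0,1]$. Since $T_p(1+2\tau)\ge(1+2\sqrt\tau)^p/2\ge e^\ell/2$, we have $N\le e^{-\ell}$ on $[\tau,1]$. Moreover $|N|_1\le C^p$, and Markov's polynomial inequality gives $|N'|\le8p^2$ on $[0,1]$.

Define
$$v(u)=u\quad(\alpha>1),\qquad v(u)=\frac2\pi\int_0^{u/h}\operatorname{sinc}^2\xi\,d\xi\quad(\alpha\le1).$$
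In both cases $v$ is odd and increasing. On $[-1,1]$ it satisfies $|v'|\le1/h$ and $c\min(|u|/h,1)\le|v(u)|\le1$. Put
$$g(x)=w_{4dp}(x)\prod_{i\le r}N(v(u_i))\prod_{i>r}N(v(u_i)^2).$$

We claim that $\|g\|_{\mathcal N}\le e^{CL}$. For $\alpha>1$, this follows from (8). For $\alpha\le1$, the function $v$ is entire of exponential type $2/h$ and bounded by $1$ on $\mathbb R$. Thus $\|g\|_{L_2(\mathbb R^d)}\le C^p$, and by the Paley–Wiener theorem the spectrum of $g$ lies in a ball of radius $Cp/h\le CK$. The claim then follows from (7).

On $\Omega$ we have $0\le g\le1$. Also $g\le e^{-\ell}$ outside the box
$$U=\{|u_i|\le Ch\tau\ \text{for }i\le r,\quad|u_i|\le Ch\sqrt\tau\ \text{for }i>r\}.$$
The volume of this box is at most
$$Ch^d(\ell/p)^{d+r}\le C\ell^{2d}K^{-\gamma}=o(1/n).$$
With probability tending to one, it contains no design point.

Finally, $g(z)\ge1/2$, and the Lipschitz constant of $g$ on $\Omega$ is at most $n^C$. By convexity of $\Omega$, this gives $Pg\ge n^{-C}$.

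Let $g_j$ be the function $g/Pg$ constructed at $z_j$, and let $\mathbf g_j\in\mathbb R^n$ be its vector of values on the design. The diameter of $U$ tends to zero, $F$ is continuous, and $e^{-\ell}$ decays faster than every power of $n$. Hence, with probability tending to one,
$$P(Fg_j)=F(z_j)+o(1),\qquad|\mathbf g_j|\le e^{-\ell/2},\qquad\|g_j\|_{\mathcal N}\le e^{C_1L},\tag{18}$$
where we take $C_1\ge1$.

*Step 2: the weights are large in two directions.* Choose a matrix $M$ with two rows such that $MF(z_1)$ and $MF(z_2)$ are the standard basis vectors of $\mathbb R^2$. Let $\boldsymbol\Phi$ be the kernel matrix of the design and $\mathbf Y$ the response vector. By the representer theorem,
$$MV\hat\theta(\lambda)=W_\lambda^T\mathbf Y,\qquad W_\lambda=(\boldsymbol\Phi+n\lambda I)^{-1}Z,$$
where the $i$th row of the $n\times2$ matrix $Z$ is $P\{MF\,\Phi(\cdot,x_i)\}^T$.

Let $\bar g_j$ be the ridge fit to the noiseless data $\mathbf g_j$. Its minimizing property gives
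$$\|\bar g_j\|_{\mathcal N}\le\|g_j\|_{\mathcal N},\qquad\|\bar g_j-g_j\|_n^2\le\lambda\|g_j\|_{\mathcal N}^2,$$
also when $\lambda=0$. Lemma 4 with $A=2C_1$ shows that, with probability tending to one and simultaneously for all $\lambda\ge0$,
$$\|\bar g_j-g_j\|_\infty\le\sqrt{n\lambda}\,e^{CL}+4e^{-C_1L}.$$
For a sufficiently large $B$, this tends to zero uniformly over $\lambda\le\lambda_n^*$.

Since $W_\lambda^T\mathbf g_j=P(MF\bar g_j)$, it follows from (18) that $W_\lambda^T(\mathbf g_1,\mathbf g_2)=I_2+o(1)$, uniformly in this range. Using $|\mathbf g_j|\le e^{-\ell/2}$, we obtain, with probability tending to one,
$$|W_\lambda\xi|\ge e^{\ell/3}|\xi|\qquad\text{for all }\xi\in\mathbb R^2,\ 0\le\lambda\le\lambda_n^*.\tag{19}$$

*Step 3: no value of $\lambda$ cancels the noise.* We first bound the least eigenvalue $\mu$ of $\boldsymbol\Phi$ by the standard comparison argument [19, Chapter 12]. With probability tending to one, the design points are at least $n^{-3}$ apart. Let $\Psi$ be an even Schwartz function with $\Psi(0)=1$, whose Fourier transform is nonnegative and supported in the unit ball.

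The off-diagonal entries of the matrix $\{\Psi(n^5(x_i-x_j))\}$ are $O(n^{-2})$, so this matrix is at least $I/2$. By (A2), the spectral density of $\Psi(n^5\cdot)$ is at most $C\exp(an^{5\alpha})\rho$. Therefore $\mu\ge c\exp(-an^{5\alpha})$.

As $\lambda$ ranges over $[0,\lambda_n^*]$, the number $\log(\mu+n\lambda)$ thus ranges over an interval of length at most $n^{C_2}$. Put $\eta=n^{-C_2-3}$, and take an $\eta$-net of this interval with at most $2n^{C_2}/\eta$ points. For every $\lambda$ there is a net value $\lambda'$ such that
$$W_\lambda=DW_{\lambda'},\qquad D=(\boldsymbol\Phi+n\lambda I)^{-1}(\boldsymbol\Phi+n\lambda'I),\qquad\|D-I\|_{\rm op}\le2\eta.$$
Write $W_{\lambda'}=O_{\lambda'}S_{\lambda'}$, where $O_{\lambda'}$ has two orthonormal columns and $S_{\lambda'}$ is a $2\times2$ matrix. By (19),
$$|W_\lambda^T\mathbf Y|\ge e^{\ell/3}\big(|O_{\lambda'}^T\mathbf Y|-2\eta|\mathbf Y|\big).$$

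The net and the matrices $O_{\lambda'}$ depend only on the design. Given the design, $O_{\lambda'}^T\mathbf Y$ is bivariate normal with covariance $\sigma^2I_2$. It therefore has norm at most $3\eta n$ with probability at most $C\eta^2n^2$. The union of these events over the net has probability at most $Cn^{C_2+2}\eta=C/n$.

Finally, $|\mathbf Y|\le n$ with probability tending to one. Outside the exceptional events,
$$\inf_{0\le\lambda\le\lambda_n^*}|MV\hat\theta(\lambda)|\ge\eta n\,e^{\ell/3},$$
which eventually exceeds every power of $n$. ∎

### C. Proof of Theorem 4.3

*Step 1: oscillations that are almost orthogonal to $\mathcal N$.* Fix a nonzero $C^\infty$ function $\xi\ge0$ with compact support in the interior of $\Omega$. For large $j$, put $\omega=2^j$ and $p=\lfloor c\,\omega^\beta\rfloor$. Let $S$ be translation by $\pi/\omega$ in the first coordinate, and define
$$
\xi_j=\Big(\frac{I+S}2\Big)^p\xi,\qquad
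\varphi_j=\xi_j\cos(\omega x^{(1)})=\Big(\frac{I-S}2\Big)^p\{\xi\cos(\omega x^{(1)})\}.
$$
The total translation is at most $\pi c$. For small $c$, all these functions are therefore supported in one compact subset of the interior of $\Omega$.

For $f\in\mathcal N$, move the differences onto $f$ and apply (6). This gives
$$|P(\varphi_jf)|\le C\Big(\frac{\pi C_0p^{1/\alpha}}{2\omega}\Big)^p\|f\|_{\mathcal N}\le e^{-c_1L(2^j)}\|f\|_{\mathcal N}\tag{20}$$
for some $c_1>0$ and all $j\ge j_0$. Indeed, the ratio in parentheses is at most $e^{-1}$ if $\alpha\le1$ and $c$ is small. It is $O(\omega^{1/\alpha-1})$ if $\alpha>1$.

Each $\xi_j$ is an average of translates of $\xi$. Hence $P\xi_j=P\xi>0$, and the derivatives of $\xi_j$ of any fixed order are bounded uniformly in $j$. It follows that $\|\varphi_j\|_\infty\le C$ and $\|\varphi_j\|_{H^u}\le C_u2^{ju}$ for $u\ge0$. Integration by parts gives, for large $j$ and every $A$,
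$$P\varphi_j^2=\tfrac12P\xi_j^2+o(1)\ge c,\qquad|P(\varphi_j\varphi_l)|\le C_A2^{-A\max(j,l)}\quad(l\ne j).\tag{21}$$

*Step 2: the example.* Choose distinct boundary points $z_1,z_2$, taken to be vertices in the polytope case. Choose a linear function $y_0$ with $y_0(z_1)\ne y_0(z_2)$. Let the $\varepsilon_j$ be independent and uniform on $[-1,1]$, independent of the physical data. Set
$$\zeta=\sum_{j\ge j_0}j^{-2}2^{-js}\varphi_j,\qquad y=y_0+\sum_{j\ge j_0}\varepsilon_j\,j^{-2}2^{-jt}\varphi_j.$$
The series converge uniformly, and they converge absolutely in $H^s$ and $H^t$, respectively.

Since $y=y_0$ on the boundary, $F=(y,1)^T$ satisfies the hypotheses of Theorem 4.2 for every realization, with the same $B$. The norm of $V$ is bounded uniformly over the realizations. By (21),
$$P(\varphi_j\zeta)\ge cj^{-2}2^{-js}\qquad\text{for large }j.\tag{22}$$

*Step 3: small $\lambda_n$.* By Theorem 4.2 and dominated convergence over $y$,
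$$\Pr\{\lambda_n\le\lambda_n^*,\ |\hat\theta-\theta^*|\le1\}\to0.$$

*Step 4: large $\lambda_n$.* Write $K=K_n^*$. Since $L(DK)\ge D^\beta L(K)$ for $D\ge1$, we can choose $j=j(n)$ with $2^j\asymp K$ and $c_1L(2^j)\ge BL(K)$.

Comparing $\hat\zeta$ with the zero function in (2) gives $\lambda_n\|\hat\zeta\|_{\mathcal N}^2\le n^{-1}\sum Y_i^2$. The right side is at most $n$ with probability tending to one. When this holds and $\lambda_n>e^{-BL(K)}$, inequality (20) yields
$$|P(\varphi_j\hat\zeta)|\le\sqrt n\,e^{-BL(K)/2}=o(j^{-2}2^{-js}).\tag{23}$$

Condition on such physical data and on all $\varepsilon_l$ with $l\ne j$. This fixes $\hat\zeta$, because the tuning rule does not use $y$. The first coordinate of $V(\hat\theta-\theta^*)$ is $P\{y(\hat\zeta-\zeta)\}$, which is an affine function of $\varepsilon_j$. By (22) and (23), its slope has absolute value at least $cj^{-4}2^{-j(s+t)}$.

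The conditional probability that this coordinate has absolute value below $j^{-5}2^{-j(s+t)}$ is therefore at most $C/j$. Consequently,
$$\Pr\big\{\lambda_n>e^{-BL(K)},\ |\hat\theta-\theta^*|<c(\log K)^{-5}K^{-s-t}\big\}\to0.\tag{24}$$
Combining this with Step 3 proves (5).

If $\lambda_n\ge n^{-A}$, repeat Step 4 with $K=(\log n)^{2/\beta}$. Then $L(K)\ge(\log n)^2$, so $\lambda_n>e^{-BL(K)}$ for large $n$, and (23) remains valid. Now (24) gives the logarithmic lower bound.

In both cases, the conditional probability of the stated event given $y$ tends to one in mean. It therefore tends to one along a subsequence for almost every realization of $y$. ∎
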